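# Topology of Feasible Setpoints for Discrete-time Nonlinear Processes with a Control Contraction Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based control allows a nonlinear process to track any feasible setpoint requested by an optimisation layer. This article asks what the existence of such a design implies about the set of feasible setpoints itself. We consider smooth processes with $m$ unconstrained inputs, a global and uniformly bounded discrete-time control contraction metric (DCCM), and a differential gain that is bounded in the input. The setpoints are shown to form a contractible $m$-dimensional manifold. For $m\le 2$, they can therefore be labelled one-to-one by $m$ controlled variables. This threshold is sharp. For every $m\ge3$ and every contraction rate in $(0,1)$, we construct a control-affine process with such a DCCM, and an input-dependent gain, whose setpoint manifold is not homeomorphic to $\mathbb R^m$. For $m=3$, no three continuous controlled variables distinguish all of its setpoints. For restricted operating regions, we show that a regular isola contains an unstabilisable setpoint whenever it bounds a ball after reduction of the steady-state equations to one scalar equation. A stirred tank reactor illustrates this obstruction.

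**Keywords:** discrete-time nonlinear processes, control contraction metric, feasible setpoints, steady-state multiplicity, isola, contractible manifold

## 1. Introduction

In flexible process operation, a real-time optimisation (RTO) layer selects a steady state and a feedback layer drives the plant to it. The steady states of a chemical process can form a complicated set. Reactors exhibit isolas, which are closed branches detached from all other steady states [1]. They also exhibit input multiplicity, where distinct steady states give the same values of the controlled variables [2]. An isola cannot be reached by continuation from another branch, and input multiplicity makes a target ambiguous.

Contraction theory [3] and control contraction metrics [4] provide a single feedback design for all feasible references. Wei, McCloy and Bao [5] developed this approach for discrete-time processes, using a discrete-time control contraction metric (DCCM) and sum of squares (SOS) programming. Their setpoints are supplied by an RTO layer. This raises a question that, to our knowledge, has not been studied: *which sets of setpoints are compatible with a DCCM?*

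One case is immediate. Suppose that a static feedback $u=\psi(x)+v$ makes the process contracting for every constant $v\in\mathbb R^m$, as in [4, Proposition 1]. Each $v$ then gives exactly one steady state, so $v$ labels the setpoints. However, the differential gain associated with a DCCM need not be the Jacobian of a feedback law, and this argument is then unavailable.

The closest general results concern set-valued contractions. Covitz and Nadler [6] proved that they have fixed points. Ricceri [7] showed that, for closed convex values in a Banach space, the fixed point set is an absolute retract (see [8] for an extension). Here the distance is Riemannian, and the set of successors of a state need not be convex or bounded. In optimisation, the minimisers of a smooth, globally Polyak–Łojasiewicz function on $\mathbb R^n$ form a contractible manifold, which can be the Whitehead manifold [9, 10]. That realisation uses the fact that the manifold becomes Euclidean after multiplication by a Euclidean factor. It does not transfer directly to our problem, where the input space is Euclidean and has the same dimension as the setpoint manifold.

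This article first shows that a global DCCM, with a gain bounded in the input, forces the setpoint manifold to be contractible. With one or two inputs, the manifold is therefore Euclidean. The main result is that this conclusion fails for every $m\ge3$. In particular, we construct a process with six states and three inputs that has a global DCCM, yet has input multiplicity for *every* choice of three continuous controlled variables. Its setpoint manifold is a variant of Bing's contractible manifold, which does not embed in $\mathbb R^3$ [11, 12, 13]. The new step is to realise such a manifold by a process with a uniformly bounded metric and a bounded gain. The gain in this construction depends on the current input, as permitted in [4]. All other results also cover the state-dependent gains of [5].

The article is organised as follows. Section 2 analyses the setpoints of processes with a global DCCM. Section 3 constructs the counterexample. Section 4 gives an obstruction that applies on restricted operating regions, and Section 5 illustrates it with a continuous stirred tank reactor (CSTR). Section 6 concludes the article.

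**Notation.** Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $DF$ is the Jacobian of $F$. A space is *contractible* if it can be deformed continuously, within itself, to a point. A torus in a 3-manifold is *incompressible* if its inclusion is injective on fundamental groups.

## 2. Setpoint Analysis under a Global DCCM

In this section, the differential gain is used to project every state–input pair continuously onto the feasible setpoints. Conditions for the existence of global setpoint coordinates then follow.

### 2.1. DCCMs and Feasible Setpoints

Consider the process
$$x_{k+1}=h(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
where $h$ is smooth and $m\ge1$. This includes the control-affine case $h=f(x)+g(x)u$. Write $\xi=(x,u)$, $A=\partial h/\partial x$ and $B=\partial h/\partial u$. The set of feasible setpoints is
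$$\mathcal E=\{\xi:G(\xi)=0\},\qquad G(x,u):=x-h(x,u).$$

**Definition 2.1.** A smooth symmetric matrix function $M(x)$ is a *global DCCM* for (1), with smooth gain $K(x,u)$ and rate $\beta\in(0,1)$, if the following conditions hold.

1. There are constants $\alpha_2\ge\alpha_1>0$ such that $\alpha_1I\le M(x)\le\alpha_2I$ for all $x$.
2. For all $(x,u)$,
$$(A+BK)^\top M(h(x,u))(A+BK)\le(1-\beta)M(x). \tag{2}$$
3. For every bounded set $\mathcal X\subset\mathbb R^n$, the gain $K$ is bounded on $\mathcal X\times\mathbb R^m$.

We write $\lambda:=\sqrt{1-\beta}$ and $R:=\sqrt{\alpha_2/\alpha_1}$.

Condition 3 is automatic when $K=K(x)$, as in [5]. It ensures that the differential feedback can be integrated along any smooth path $c:[0,1]\to\mathbb R^n$. That is, the equation
$$u'(s)=K(c(s),u(s))\,c'(s) \tag{3}$$
has a solution on $[0,1]$ for every $u(0)$. We call $(c(s),u(s))$ a *lift* of $c$.

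### 2.2. Contractibility of the Setpoint Manifold

The following proof combines the successive approximations of [6, 7] with the forward propagation of paths in [4].

**Theorem 2.2.** *Suppose that (1) has a global DCCM. Then $\mathcal E$ is a nonempty, closed, smooth $m$-dimensional submanifold of $\mathbb R^{n+m}$. There is a continuous map $r:\mathbb R^{n+m}\to\mathcal E$ that fixes every point of $\mathcal E$. In particular, $\mathcal E$ is contractible, and hence connected.*

*Furthermore, if $\|K\|\le\kappa$ everywhere, then*
$$|r(\xi)-\xi|\le\frac{R\sqrt{1+\kappa^2}}{1-\lambda}\,|G(\xi)|. \tag{4}$$

*Proof.* At a setpoint, $M(h(x,u))=M(x)$, so (2) bounds the spectral radius of $A+BK$ by $\lambda<1$. Hence
$$DG\begin{bmatrix}I\\K\end{bmatrix}=I-(A+BK)$$
is invertible, and $0$ is a regular value of $G$.

Given $\xi=(x,u)$, let $c_0(s)=x-sG(\xi)$ be the segment from $x$ to $h(\xi)$. Let $\xi_0$ be its lift starting at $\xi$. Recursively, set
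$$c_{j+1}:=h\circ\xi_j,$$
and let $\xi_{j+1}$ be the lift of $c_{j+1}$ starting at $\xi_j(1)$.

This recursion requires $c_{j+1}(0)=c_j(1)$. For $j=0$, both sides equal $h(\xi)$. If the equality holds for $j$, then $\xi_{j+1}(0)=\xi_j(1)$, and applying $h$ gives it for $j+1$.

By (3), $c_{j+1}'=(A+BK)c_j'$. Applying (2) repeatedly, together with the bounds on $M$, gives
$$|c_j'(s)|\le R\lambda^j|G(\xi)|. \tag{5}$$
For $\xi$ in a compact set, all paths $c_j$ therefore lie in one bounded set. Over that set $\|K\|\le\kappa$ for some $\kappa$, so
$$|\xi_{j+1}(0)-\xi_j(0)|\le R\sqrt{1+\kappa^2}\,\lambda^j|G(\xi)|.$$
Each $\xi_j(s)$ depends smoothly on $(s,\xi)$. Thus $r(\xi):=\lim_j\xi_j(0)$ is a locally uniform limit of continuous maps, and summation gives (4).

Since $G(\xi_j(0))=c_j(0)-c_j(1)\to0$, we have $r(\xi)\in\mathcal E$. If $\xi\in\mathcal E$, all paths are constant and $r(\xi)=\xi$. Finally, for any $\xi^*\in\mathcal E$, the homotopy $(t,\xi)\mapsto r((1-t)\xi+t\xi^*)$ contracts $\mathcal E$ to $\xi^*$. ∎

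Note that Condition 3 cannot simply be omitted. The process $x_{k+1}=x_k+e^{u_k}-1$, with $x,u\in\mathbb C=\mathbb R^2$, satisfies (2) with $M=I$ and $K=-e^{-u}$. Its setpoint set $\mathbb C\times2\pi i\mathbb Z$ is disconnected.

### 2.3. Global Setpoint Coordinates

Targets are usually specified through $m$ controlled variables, that is, through a continuous map $\eta:\mathcal E\to\mathbb R^m$. Input multiplicity means that $\eta$ is not injective. If $\eta$ is bijective, every target is attained at exactly one setpoint, and we call $\eta$ a set of *global setpoint coordinates*. By invariance of domain, such coordinates exist if and only if $\mathcal E$ is homeomorphic to $\mathbb R^m$.

**Corollary 2.3.** *If (1) has a global DCCM and $m\le2$, then $\mathcal E$ is diffeomorphic to $\mathbb R^m$.*

*Proof.* By the classification of curves and surfaces, the only contractible manifolds without boundary in dimensions one and two are $\mathbb R$ and $\mathbb R^2$. ∎

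For more inputs, the same conclusion holds if the metric is sufficiently well conditioned.

**Proposition 2.4.** *If (1) has a global DCCM with $R\lambda<1$, then $\mathcal E$ is diffeomorphic to $\mathbb R^m$. The same holds for every constant global DCCM.*

*Proof.* By (2), the matrix $A_c:=A+BK$ satisfies $\|A_c\|\le R\lambda<1$. For $t\in[0,1]$, consider the differential equation
$$\dot x=(I-tA_c)^{-1}h(x,u),\qquad\dot u=K\dot x.$$
Along its solutions, $\dot h=A_c\dot x$. Hence $x-th$ is constant and $|\dot h|\le R\lambda|h|/(1-R\lambda)$.

Grönwall's inequality bounds $h$, and therefore $\dot x$ and $x$, in both time directions. Condition 3 then bounds $u$. The flow from $t=0$ to $t=1$ is thus a diffeomorphism of $\mathbb R^{n+m}$, and it maps $\{0\}\times\mathbb R^m$ onto $\mathcal E$.

If $M$ is constant, a linear change of state coordinates gives $R=1$. ∎

## 3. A Process without Global Setpoint Coordinates

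This section shows that Corollary 2.3 is sharp, however fast the contraction.

**Theorem 3.1.** *For every $m\ge3$ and $\beta\in(0,1)$, there is a smooth, globally Lipschitz map $F:\mathbb R^3\times\mathbb R^m\to\mathbb R^3$ such that the control-affine process*
$$y_{k+1}=F(y_k,z_k),\qquad z_{k+1}=u_k, \tag{6}$$
*with state $x=(y,z)$, has the following properties.*

1. *It has a global DCCM with rate $\beta$ and a globally bounded gain $K(x,u)$.*
2. *Its setpoint manifold $\mathcal E$ is not homeomorphic to $\mathbb R^m$.*
3. *If $m=3$, there is no continuous injection $\mathcal E\to\mathbb R^3$.*

We take $m=3$ until the end of Section 3.4. First, a manifold is obtained from $\mathbb R^3$ by modifying a sequence of rings. A process is then built whose steady-state equation performs these modifications.

### 3.1. The Target Manifold

Let $\rho\ge10$, with its value to be fixed in Section 3.2, and let $H=\{z\in\mathbb R^3:z_3>0\}$.

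Form a smooth solid torus $T_0$ by attaching a thin handle, lying in $H\cap\{|z|<2\}$, to the closed unit ball. Tie the handle in a trefoil knot inside a small closed ball $C\subset H\cap\{1<|z|<2\}$, so that $C\cap T_0$ is a thickened knotted arc. The solid tori $T_j:=\rho^jT_0$, $j\ge0$, are nested and exhaust $\mathbb R^3$.

Choose two disjoint small discs in $(H\cap\{|z|<2\})\setminus C$. Each cuts the handle of $T_0$ once and has its boundary outside $T_0$. Join them by a thin band in $(H\cap\operatorname{int}T_1)\setminus(T_0\cup C)$ that runs once through the handle of $T_1$. The result is an embedded disc $\mathcal D$ whose boundary $L$ misses $T_0$.

In the model ball $P=\{w\in\mathbb R^3:|w|\le2\}$, consider the round solid torus
$$N=\{w:(|w|^2-1)^2+w_3^2\le1/4\}.$$
Thickening $\mathcal D$ gives a smooth embedding $\Psi:P\to(H\cap\operatorname{int}T_1)\setminus C$. We choose it to map the flat unit disc onto $\mathcal D$, and $N$ onto a tubular neighbourhood of $L$ that misses $T_0$. With $P_j:=\rho^j\Psi(P)$ and $N_j:=\rho^j\Psi(N)$, we have
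$$P_j\subset H\cap\operatorname{int}T_{j+1},\qquad N_j\subset P_j\setminus T_j. \tag{7}$$

Let $\mu_j$ be a meridian of $N_j$, and let $\ell_j$ be a longitude having linking number zero with its core. Define $Y$ by removing every $\operatorname{int}N_j$ from $\mathbb R^3$ and gluing in a solid torus whose meridian is $\mu_j\pm2\ell_j$. The sign is arbitrary but is the same for all $j$. This operation is Dehn surgery with coefficient $\pm1/2$. Denote by $Y_j\subset Y$ the compact region bounded by $\partial T_j$.

We use the following classical results.

- **Twisting** [14, Chapter 9]. Suppose that $L$ bounds a disc inside a ball. After $\pm1/2$ surgery on $L$, the ball is homeomorphic to the original ball by a map that fixes its boundary. This map inserts two full twists in the strands crossing the disc. It changes the linking number of curves $a,b$ by $\mp2\operatorname{lk}(a,L)\operatorname{lk}(b,L)$.
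- **Knot exteriors** [14]. A knot with a trefoil summand is nontrivial. Knot exteriors in the 3-sphere are irreducible, and the exterior of a nontrivial knot has incompressible boundary.
- **Haken finiteness** [12]. Among infinitely many disjoint incompressible tori in a compact, orientable, irreducible 3-manifold, some two bound a product region.

The last step of the next proof is Haken's argument for Bing's manifold (see [13] for its history).

**Proposition 3.2.** *For each $j\ge1$, the torus $\partial T_j$ is incompressible in $Y\setminus\operatorname{int}Y_0$. Moreover, there is no continuous injection $Y\to\mathbb R^3$.*

*Proof.* **Step 1.** We show that $Y_j$ is homeomorphic to $T_j$ by a map fixing the boundary. This is clear for $Y_0=T_0$. If it holds for $j$, replace $Y_j$ by $T_j$ inside $Y_{j+1}$. What remains is $T_{j+1}$ with the single surgery on $N_j$, and twisting in $P_j$ identifies this with $T_{j+1}$.

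**Step 2.** In the universal cover of $T_1$, the core of $T_0$ lifts to closed curves $a_i$, $i\in\mathbb Z$. They lie in disjoint lifts of the ball $\{|z|\le2\}$, so they are pairwise unlinked. By the choice of the band, each lift of $\mathcal D$ meets two consecutive curves $a_i$ once each, and no others. Exactly one lift meets both $a_0$ and $a_1$.

After surgery and twisting, $\operatorname{lk}(a_0,a_1)=\pm2$. Thus $Y_0$ is null-homotopic in $Y_1$, since its core lifts to closed curves, but it lies in no ball in $Y_1$.

Regard the solid torus $Y_1$ as the exterior of an unknot in the 3-sphere $\mathbb S^3$. Then $Z:=Y_1\setminus\operatorname{int}Y_0$ is the exterior of a two-component link, and no sphere separates the components. If a boundary torus of $Z$ were compressible, the loop theorem would provide a compressing disc. Compressing the torus along that disc would produce such a sphere. Hence both boundary tori are incompressible.

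By scaling, every $Y_{j+1}\setminus\operatorname{int}Y_j$ is a copy of $Z$, and every inclusion $Y_j\to Y_{j+1}$ is null-homotopic. Van Kampen's theorem expresses the fundamental group of a chain of these copies as an iterated amalgamated product along injective maps. This gives the first claim.

**Step 3.** Suppose that $Y$ injects continuously into $\mathbb R^3\subset\mathbb S^3$. By invariance of domain, $Y$ is homeomorphic to an open subset of $\mathbb S^3$. Homeomorphic 3-manifolds are piecewise linearly homeomorphic [15], so we may regard $Y$ as an open subset in which all $Y_j$ are tame.

Identify $Y_j$ with $T_j$ as in Step 1. The surgeries with index at least $j$ avoid the ball $\rho^jC$, so the core of $Y_j$ has a trefoil summand in $\mathbb S^3$. Therefore $\partial T_j$ is incompressible on its outer side. By Step 2 it is also incompressible on its inner side, within $\mathbb S^3\setminus\operatorname{int}Y_0$.

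The tori $\partial T_j$, $j\ge1$, are thus disjoint and incompressible in the knot exterior $\mathbb S^3\setminus\operatorname{int}Y_0$. By Haken finiteness, $Y_j\setminus\operatorname{int}Y_i$ is a product for some $i<j$. The inclusion $Y_i\to Y_j$ is then a homotopy equivalence of solid tori. This contradicts the fact that it is null-homotopic. ∎

### 3.2. Construction of the Process

The basic component of $F$ is supported near a ring in $z$-space whose axis tilts with $y$. The differential feedback will cancel the tilt by rotating $z$ with the ring. As the axis sweeps once over the sphere, these rotations accumulate the two twists required for the surgery.

Let $e=(0,0,1)$, and define the sphere and the open ball
$$S=\{y:|y-e|=1\},\qquad O=\{y:|y-2e|<1\}.$$
Note that $0\in S$, and that $1<y_3\le|y|<3$ on $O$. Let $\mathbb D=\{s\in\mathbb R^2:|s|\le1/2\}$. Fix two smooth maps with the following properties.

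- The map $\sigma:\mathbb R^2\to S$ sends $\operatorname{int}\mathbb D$ diffeomorphically onto $S\setminus\{0\}$, and sends all other points to $0$.
- The map $\nu:\mathbb R^3\to\mathbb R^3$ equals $e$ outside a compact subset of $O$. It has unit length near $S$, and its restriction from $S$ to the unit sphere has degree one.

To obtain $\nu$, wrap a small cap of $S$ about $2e$ once over the unit sphere and send the rest of $S$ to $e$. Extend this map constantly along short normals to $S$, and then interpolate to $e$ with a cut-off in the normal direction. The closure $J$ of $\{y:|\nu(y)|\ne1\}$ is a compact subset of $O\setminus S$.

Let $\zeta(w)$ be smooth, equal to $1$ for $|w|^2\le2$, and compactly supported in $\operatorname{int}P$. Define
$$Q(y,w)=\sigma\big(|w|^2-1,\ \nu^\top w\big),\qquad\gamma(y,w)=\zeta(w)\big((\nu^\top w)I-\nu w^\top\big)D\nu, \tag{8}$$
where $\nu=\nu(y)$. Then $|Q|\le2$, and $Q=0$ for $|w|^2\ge3/2$. We claim that
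$$\partial_yQ+\partial_wQ\,\gamma=0\qquad\text{for }y\notin J. \tag{9}$$

It suffices to check this where $\zeta=1$. Put $\delta_\nu=D\nu\,\delta_y$ and
$$\delta_w=\gamma\delta_y=(\nu^\top w)\delta_\nu-(w^\top\delta_\nu)\nu.$$
Outside $J$, we have $|\nu|=1$ and $\nu^\top\delta_\nu=0$. Hence $w^\top\delta_w=0$ and $w^\top\delta_\nu+\nu^\top\delta_w=0$. Both arguments of $\sigma$ are stationary, which proves (9).

The left-hand side of (9) therefore has compact support, and its norm has a finite maximum $\kappa_0$. This constant does not depend on $\rho$ or $\Psi$. We now set
$$\Lambda=\max\{1,\,2\kappa_0/\lambda\},\qquad\rho=\max\{10,\,8\Lambda/\lambda\}, \tag{10}$$
and take the embedding $\Psi$ of Section 3.1 for this $\rho$.

Choose a smooth $\chi:\mathbb R^3\to[0,1]$ with $\chi=1$ for $|y|\le3$, $\chi=0$ for $|y|\ge\rho$, and $|\nabla\chi|\le2/\rho$. Define
$$F_0(y,\Psi(w))=\chi(y)Q(y,w),\qquad\Gamma_0(y,\Psi(w))=D\Psi(w)\,\gamma(y,w),$$
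and extend both maps by zero for $z\notin P_0$. They are smooth and compactly supported in
$$\Sigma_0:=\big(\{|y|\le\rho\}\times N_0\big)\cup\big(O\times P_0\big).$$
Finally, for $x=(y,z)$, let
$$F(x)=\sum_{j\ge0}\rho^jF_0(\rho^{-j}x),\qquad\Gamma(x)=\sum_{j\ge0}\Gamma_0(\rho^{-j}x). \tag{11}$$

The sets $\Sigma_j:=\rho^j\Sigma_0$ are pairwise disjoint. Indeed, let $i<j$. By (7), a point of $\Sigma_i$ has $z\in T_j$ and $|y|\le\rho^j$, whereas a point of $\Sigma_j$ has $z\notin T_j$ or $|y|>\rho^j$. The family is also locally finite, because $0\notin P_0$. Consequently, $F$ and $\Gamma$ are smooth, and $DF$ and $\Gamma$ are bounded.

### 3.3. Construction of the DCCM

The cancellation (9) may fail on the scaled copies of $J$. The metric is made large there, and the process leaves these sets in one step.

**Proposition 3.3.** *The process (6), (11) has a global DCCM with rate $\beta$ and a globally bounded gain.*

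*Proof.* Choose a smooth $\omega_0:\mathbb R^3\to[0,1]$ that equals $1$ on $J$ and has compact support in $O\setminus S$. Set
$$\omega(y)=1+(\Lambda-1)\sum_{j\ge0}\omega_0(\rho^{-j}y).$$
The terms have disjoint, locally finite supports, so $\omega$ is smooth and $1\le\omega\le\Lambda$.

Points of $\rho^iS$ satisfy $|y|^2=2\rho^iy_3$, while $1/2<|y|^2/(2y_3)<9/2$ on $O$. Hence $O$ misses $\rho^iS$ for every integer $i\ne0$. It follows that $\omega=1$ on all spheres $\rho^jS$.

We next show that
$$\omega(F(x))\,\|\partial_yF+\partial_zF\,\Gamma\|\le\tfrac{\lambda}{2}\,\omega(y). \tag{12}$$
The left-hand side vanishes outside $\bigcup_j\Sigma_j$. For $x=\rho^j(\hat y,\Psi(w))\in\Sigma_j$, the chain rule gives
$$\partial_yF+\partial_zF\,\Gamma=\chi\,(\partial_yQ+\partial_wQ\,\gamma)+Q\,\nabla\chi^\top,$$
with the right-hand side evaluated at $(\hat y,w)$. There are two cases.

- If $\hat y\in J$, then $\chi=1$ near $\hat y$, so $F(x)\in\rho^jS$. Thus $\omega(F(x))=1$ and $\omega(y)=\Lambda$. Inequality (12) follows from $\kappa_0\le\lambda\Lambda/2$.
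- If $\hat y\notin J$, then (9) bounds the norm by $4/\rho$. Inequality (12) follows from $4\Lambda/\rho\le\lambda/2$.

Let $a=2\Lambda\lambda^{-1}\sup\|\partial_zF\|>0$, and define
$$\Theta(x)=\begin{bmatrix}\omega(y)I&0\\-a\Gamma(x)&aI\end{bmatrix},\qquad M=\Theta^\top\Theta,\qquad K(x,u)=\Gamma(F(x),u)\,DF(x).$$
The matrices $\Theta$, $\Theta^{-1}$ and $K$ are bounded, so Conditions 1 and 3 of Definition 2.1 hold.

With this gain, the successors of $x$ and $\delta_x=(\delta_y,\delta_z)$ satisfy
$$\Theta(x^+)\delta_x^+=\big(\omega(F)\,DF\,\delta_x,\ 0\big).$$
Write $DF\,\delta_x=(\partial_yF+\partial_zF\,\Gamma)\delta_y+\partial_zF\,(\delta_z-\Gamma\delta_y)$. Then (12) and the choice of $a$ give
$$|\Theta(x^+)\delta_x^+|\le\frac\lambda2\Big(\omega(y)|\delta_y|+a|\delta_z-\Gamma\delta_y|\Big)\le\frac{\lambda}{\sqrt2}\,|\Theta(x)\delta_x|.$$
Hence (2) holds, with strict inequality. ∎

### 3.4. Identification of the Setpoints

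At a setpoint of (6), $u=z$. We may therefore identify $\mathcal E$ with $\{(y,z):y=F(y,z)\}$.

**Proposition 3.4.** *The setpoint manifold of (6), (11) is homeomorphic to $Y$, for one of the two choices of sign.*

*Proof.* Since $\nu(0)=e$, the setpoints with $y=0$ are exactly
$$\{0\}\times\Big(\mathbb R^3\setminus\bigcup_j\operatorname{int}N_j\Big). \tag{13}$$

A setpoint with $y\ne0$ lies in exactly one $\Sigma_j$. It has the form $\rho^j(\hat y,\Psi(w))$, with $\hat y=\chi(\hat y)Q(\hat y,w)$. Then $|\hat y|\le2$, so $\chi(\hat y)=1$. Hence $\hat y=\sigma(s)$, where $s\in\operatorname{int}\mathbb D$ and $(s,w)$ belongs to
$$\mathcal V:=\{(s,w)\in\mathbb D\times\mathbb R^3:\ |w|^2=1+s_1,\ \ \nu(\sigma(s))^\top w=s_2\}.$$
Conversely, for each $j$, every such $(s,w)$ gives a setpoint in $\Sigma_j$.

The map $(s,w)\mapsto\rho^j(\sigma(s),\Psi(w))$ is injective on the compact set $\mathcal V$, since the defining equations recover $s$ from $(\sigma(s),w)$. It sends the part over $\partial\mathbb D$ onto $\{0\}\times\partial N_j$. Thus $\mathcal E$ is obtained from (13) by attaching a locally finite family of copies of $\mathcal V$, one along each $\partial N_j$.

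It remains to identify the attachment. Write $\nu_s=\nu(\sigma(s))$, which is a unit vector. The points of $\mathcal V$ over $s$ are
$$w=s_2\nu_s+\sqrt{1+s_1-s_2^2}\;\tau,\qquad|\tau|=1,\quad\tau\perp\nu_s,$$
and the square root is positive on $\mathbb D$. Hence $\mathcal V$ is the pull-back of the unit tangent bundle of the sphere by $s\mapsto\nu_s$. As a circle bundle over a disc, it is a solid torus, and any continuous section $\tau(s)$ is a meridian disc.

On $\partial\mathbb D$ we have $\nu_s=e$, and the induced map from $\mathbb D/\partial\mathbb D$ to the sphere has degree $\pm1$. The tangent bundle of the sphere has Euler number $2$. Therefore $\tau(s)$ winds $\pm2$ times in the plane $e^\perp$ as $s$ traverses $\partial\mathbb D$.

On $\partial N$, the curves with constant $\tau$ are meridians. The curves with constant $s$ are horizontal circles, which have linking number zero with the core. The meridian of $\mathcal V$ is thus attached along $\mu_j\pm2\ell_j$. ∎

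*Proof of Theorem 3.1.* For $m=3$, combine Propositions 3.2–3.4.

For $m>3$, define $\varpi:\mathbb R^m\to\mathbb R^3$ by
$$\varpi(z)=\big(z_1,\ z_2,\ |(z_3,\dots,z_m)|\big).$$
Replace $F$ by $F(y,\varpi(z))$, and $\Gamma$ by $D\varpi(z)^\top\Gamma(y,\varpi(z))$. The original maps have closed supports contained in $\mathbb R^3\times H$. The new maps therefore vanish near the points where $\varpi$ is not smooth. Elsewhere $D\varpi\,D\varpi^\top=I$, so smoothness, the bounds and (12) are preserved. The construction of $M$ and $K$ in Proposition 3.3 applies unchanged.

Identify $Y$ with the three-input setpoint manifold. The map $(y,z)\mapsto(y,\varpi(z))$ from $\mathcal E$ to $Y$ is proper, so the preimage $\mathcal C$ of $Y_0$ is compact.

A meridian of the handle of $T_j$ lies in $\{0\}\times(H\cap\partial T_j)$. Appending zero coordinates lifts it to a loop in $\mathcal E$, and these loops leave every compact set as $j\to\infty$. For $j\ge1$, none of them is contractible in $\mathcal E\setminus\mathcal C$, since projecting a contraction to $Y$ would contradict Proposition 3.2.

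In $\mathbb R^m$ with $m\ge3$, all sufficiently distant loops can be contracted outside any given compact set. Hence $\mathcal E$ is not homeomorphic to $\mathbb R^m$. ∎

Theorem 3.1 also separates DCCM designs from static feedback. Consider the three-input process under any feedback $u=\psi(x,v)$ for which $(x,v)\mapsto(x,\psi(x,v))$ is a homeomorphism of $\mathbb R^6\times\mathbb R^3$. Then $v$ is a continuous map $\mathcal E\to\mathbb R^3$, so two distinct setpoints share the same $v$. For that constant $v$, the closed loop has two equilibria. No such feedback can make the process globally contracting for every $v$.

## 4. Isolas in Restricted Operating Regions

In practice, SOS synthesis imposes (2) only on an operating region. The lifts used in Theorem 2.2 may leave that region, so the theorem does not apply directly. This section shows that a common type of isola is nevertheless excluded. The proof is a homotopy argument, in the spirit of the necessary conditions for stabilising a single target in [16, 17].

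**Definition 4.1.** A *simple isola* is the boundary of a smoothly embedded closed $(m+1)$-dimensional ball $\Omega\subset\mathbb R^{n+m}$ such that:

1. the components $G_1,\dots,G_{n-1}$ vanish on $\Omega$ and have linearly independent gradients there;
2. on $\partial\Omega$, the component $G_n$ vanishes and $DG$ has rank $n$.

For one input, this covers the usual situation in which all states but one are eliminated and the remaining steady-state equation has a regular closed solution curve. The map $h$ need only be defined near $\Omega$.

**Theorem 4.2.** *Every simple isola contains a setpoint at which $(A,B)$ has an uncontrollable real eigenvalue greater than $1$. Consequently, on any region containing the isola, (2) has no solution with $M>0$, for any gain and any $\beta\in(0,1)$.*

*Proof.* Let $W:\Omega\to\mathbb R^{n\times(n+m)}$ be smooth and of rank $n$ on $\partial\Omega$. For $\xi\in\Omega$ and a line in $\mathbb R^n$, restrict the linear map $p\mapsto W(\xi)^\top p$ to that line. This defines a section of a vector bundle of rank $n+m$ over the $(n+m)$-dimensional manifold $\Omega\times\mathbb{RP}^{n-1}$.

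The section has no boundary zeros. Its number of zeros modulo $2$, counted after a transverse perturbation, is denoted by $\iota(W)$. This number is invariant under homotopies that preserve rank $n$ on $\partial\Omega$ [18]. Clearly $\iota([I\ \ 0])=0$.

We claim that $\iota(DG)=1$. Perturb $G_n$ away from $\partial\Omega$ so that its restriction to $\Omega$ has only nondegenerate critical points. By the first condition of Definition 4.1, a zero of the section has $p_n\ne0$. With $p_n=1$, the equation $DG^\top p=0$ is the Lagrange multiplier condition for a critical point of $G_n|_\Omega$, and the multipliers are unique.

Each such zero is transverse. Variations of the multipliers span the normal space of $\Omega$, and the derivative in the tangent directions, projected onto the tangent space, is the nonsingular Hessian of $G_n|_\Omega$.

The gradient of $G_n|_\Omega$ is nonzero and normal along the connected boundary $\partial\Omega$. By the Poincaré–Hopf theorem [18], it has an odd number of zeros. This proves the claim.

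The homotopy $W_t=[I-tA\ \ {-tB}]$ joins $[I\ \ 0]$ to $DG$. It must therefore lose rank at some point of $\partial\Omega$, for some $t\in(0,1)$. At that setpoint there is $p\ne0$ with
$$p^\top A=t^{-1}p^\top,\qquad p^\top B=0.$$
Thus $t^{-1}>1$ is an eigenvalue of $A+BK$ for every $K$. At a setpoint, however, (2) bounds the spectral radius of $A+BK$ by $\lambda<1$. ∎

Note that this obstruction can be read from the steady-state diagram before synthesis. Raising the polynomial degree of the metric or gain cannot remove it.

## 5. Illustrative Example

Consider a cooled CSTR with one first-order exothermic reaction, of the type studied in [1]. In dimensionless variables, an Euler model with sampling period $\Delta_t>0$ is
$$\begin{aligned}c_{k+1}&=c_k+\Delta_t\big(u_k(1-c_k)-\phi(\theta_k)c_k\big),\\ \theta_{k+1}&=\theta_k+\Delta_t\big(-(u_k+1)\theta_k+16\,\phi(\theta_k)c_k\big).\end{aligned} \tag{14}$$
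Here $c$ is the reactant concentration, $\theta$ is the temperature, $\phi(\theta)=e^\theta/400$ is the rate coefficient, and the dilution rate $u>0$ is the manipulated variable.

The first steady-state equation has nonzero derivative in $c$ and gives $c=u/(u+\phi)$. With $u=\sqrt\phi\,e^v$, the second becomes
$$\frac{2\theta}{\sqrt\phi}(\cosh v-1)=16-q(\theta),\qquad q(\theta):=\theta\big(1+20e^{-\theta/2}\big)^2. \tag{15}$$

The critical points of $q$ solve $20(\theta-1)e^{-\theta/2}=1$, so there are exactly two. Moreover, $q(0)=0$, $q(2)>16$, $q(10)<16$, and $q\to\infty$ as $\theta\to\infty$. Hence $q\le16$ on a detached interval $[\theta_1,\theta_2]\approx[7.57,\,15.76]$, with $q'\ne0$ at both ends. Over this interval, (15) is a regular closed curve bounding a disc in the $(\theta,v)$-plane. It is therefore a simple isola.

By Theorem 4.2, no DCCM exists on a region containing this isola, for any sampling period. The unstabilisable setpoint can also be located directly. At a setpoint with $\phi=u(\theta-1)$, substitution shows that $p=(\theta,\,1-c)^\top$ satisfies
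$$p^\top B=0,\qquad p^\top A=\big(1+\Delta_t(\theta-1-u)\big)p^\top.$$
Such setpoints are the solutions of
$$\frac{16(\theta-1)}{\theta^2}=1+400(\theta-1)e^{-\theta}.$$
One solution lies on the isola, at $(c,\theta,u)\approx(0.119,\,8.37,\,1.46)$. Its uncontrollable eigenvalue is approximately $1+5.91\Delta_t$.

Suppose instead that the dilution rate is fixed and the heat duty is manipulated, as in the case study of [5]. Each temperature then determines exactly one concentration and one heat duty, so $\theta$ is a global setpoint coordinate. For this reactor, the isola obstruction is a consequence of the choice of manipulated variable.

## 6. Conclusion

A global, uniformly bounded DCCM with a gain bounded in the input forces the feasible setpoints to form a contractible manifold. Global setpoint coordinates are guaranteed throughout this class exactly when there are at most two inputs. With three inputs, every choice of three continuous controlled variables can suffer input multiplicity, although constant or sufficiently well-conditioned metrics exclude this behaviour. On restricted regions, a simple isola rules out every DCCM, as the CSTR example illustrates.

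The counterexample is a constructed, non-polynomial process with an input-dependent gain. Whether a non-Euclidean setpoint manifold can occur with a gain that depends only on the state remains open.
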